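# The Oracle Complexity of Active Learning with Proper Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Nowak (2022) showed that an active learner with a least-squares oracle can reach Chow's excess error $\varepsilon$ from $\mathrm{polylog}(1/\varepsilon)$ labels, while abstaining only where the label is within $\gamma$ of a fair coin. Their learner calls the oracle about $1/(\varepsilon\gamma^3)$ times in training and about $1/\gamma^2$ times per prediction. We determine how far both counts can be reduced. Suppose that the learner makes $Q$ calls in training, and that its classifier makes more than one call on at most a fraction $p$ of inputs. Over regression classes of polylogarithmic complexity, the optimal label complexity is
$$\widetilde\Theta\left(\frac{1}{(\varepsilon+p\gamma)^2}+\frac{1}{Q\,\varepsilon\gamma}\right).$$
Exponential savings with proper abstention therefore take exactly two calls per prediction. With one call, the label complexity returns to $1/\varepsilon^2$, the rate without abstention. The savings also take $\widetilde\Theta(\gamma/\varepsilon)$ training calls. If the disagreement coefficient is bounded only at scales of order $\gamma$, a learner with fewer training calls needs $\Omega(1/(\varepsilon\gamma))$ labels, the passive rate.

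## 1 Introduction

Without conditions on the noise, active learning needs $\Omega(1/\varepsilon^2)$ labels to reach excess error $\varepsilon$ (Kääriäinen, 2006). Puchkin and Zhivotovskiy (2021) showed that this barrier disappears if the classifier may abstain at a cost slightly below $1/2$. Zhu and Nowak (2022) obtained such savings using only a weighted least-squares oracle. Their classifier also *abstains properly*: it never abstains on an example where a prediction would be better.

That algorithm uses the oracle heavily. A passive learner fits one model. The active learner refits the model for every unlabeled example, and its classifier continues to refit on every test example. Each call is a full training run, so it matters whether these calls can be avoided.

In this paper, we show that both kinds of calls are necessary, and we find the rate at which each can be exchanged for labels. The lower bounds use small classes on which a learner that knew the class would need few labels. The upper bounds come from a new algorithm that tests many examples in one call.

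### 1.1 Problem setting

Examples are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X$. The label $y\in\{0,1\}$ of an example $x$ has mean $\eta(x)$ and is revealed only on request. We assume realizability: $\eta=f^\star$ for some $f^\star$ in a class $\mathcal F\subseteq[0,1]^{\mathcal X}$. We make the usual measurability assumptions.

**Regression oracle.** The learner is given upper bounds on the complexity of $\mathcal F$. Its only other access to $\mathcal F$ is through an oracle. This is a fixed map that takes a finite list of triples $(w,x,y)\in\mathbb R_+\times\mathcal X\times\mathbb R$ and returns a minimizer over $\mathcal F$ of $\sum w(f(x)-y)^2$. The learner must work for every such map. Unlabeled examples, evaluations of returned functions and all other computation are free.

An *$(N,Q)$-learner* always requests at most $N$ labels and makes at most $Q$ calls. It returns a classifier $\widehat h:\mathcal X\to\{0,1,\bot\}$, which may be randomized and may itself call the oracle.

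Our lower bounds allow arbitrary real targets $y$, so they cover the oracle with binary targets stated by Zhu and Nowak. Our algorithm uses targets in $[-1,2]$, as does the subroutine of Foster et al. (2018) that they invoke.

**Chow's excess error.** Abstention, written $\bot$, costs $1/2-\gamma$ (Chow, 1970). Relative to the Bayes classifier $h^\star=\mathbb 1(\eta\ge1/2)$, the excess loss at $x$ is
$$0\ \text{ for }h^\star(x),\qquad 2\left|\eta(x)-\tfrac12\right|\ \text{ for the other label},\qquad \left|\eta(x)-\tfrac12\right|-\gamma\ \text{ for }\bot. \tag{1}$$
Chow's excess error is the mean of this loss over $x\sim\mathcal D$ and the classifier's coins. The classifier *abstains properly* if it abstains with probability zero at every $x$ with $|\eta(x)-1/2|>\gamma$.

**Definition 1.** A classifier is *$(\varepsilon,p)$-good* if it has Chow's excess error at most $\varepsilon$, abstains properly, and makes two or more calls with probability at most $p$ over $x\sim\mathcal D$ and its coins.

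**Disagreement coefficient.** Let $\|g\|_\mu^2=\mathbb E_\mu g^2$. The value function disagreement coefficient $\theta(\nu)$ at scale $\nu$ is the least number $\theta\ge1$ such that
$$\mu\big(x:\ \exists f\in\mathcal F,\ |f(x)-f_0(x)|>u,\ \|f-f_0\|_\mu\le s\big)\le\theta s^2/u^2 \tag{2}$$
for all $f_0\in\mathcal F$, all distributions $\mu$, all $u>\nu$ and all $s>0$ (Foster et al., 2020; Zhu and Nowak, 2022). By monotone convergence, (2) also holds at $u=\nu$.

### 1.2 Why does proper abstention need two calls?

To abstain properly at $x$, the classifier must rule out both $\eta(x)>1/2+\gamma$ and $\eta(x)<1/2-\gamma$. The class might contain a function that fits the data but has a spike at $x$. One can look for it by adding a fictitious example that pulls $f(x)$ up or down. A call pulls $f(x)$ in only one direction, so this takes two calls.

The learner could try to do these checks in advance, by pulling on many points at once. We prevent this with *decoys*, which are functions with tiny fluctuations everywhere. When a call spreads its weight over many points, some decoy gains more from its fluctuations than the spiked function gains from its spike. The oracle then returns the decoy.

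Two calls need not be made at every point. With $N$ labels, guessing on a hard example costs about $N^{-1/2}$, whereas by (1) abstaining on it gains about $\gamma$. Abstaining on a fraction $p$ of the hard examples pays for the guesses on the rest once $N^{-1/2}\lesssim\varepsilon+p\gamma$.

### 1.3 Contributions and paper organization

Our main result is the full trade-off among labels, training calls and inference calls.

**Theorem 1 (Informal).** *Consider classes whose pseudo-dimension, and whose disagreement coefficient at every scale, are $\mathrm{polylog}(1/\varepsilon)$. For $Q$ between $\mathrm{polylog}(1/\varepsilon)$ and $\mathrm{poly}(1/\varepsilon)$, the number of labels needed to learn an $(\varepsilon,p)$-good classifier with $Q$ calls is*
$$\widetilde\Theta\left(\frac{1}{(\varepsilon+p\gamma)^2}+\frac{1}{Q\,\varepsilon\gamma}\right).$$

One endpoint of this trade-off improves both oracle bounds in Theorem 5 of Zhu and Nowak (2022). In the table, $d$ is the pseudo-dimension, $\theta$ is taken at a scale of order $\gamma$, and $\varepsilon\le\gamma$.

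| | Labels | Training calls | Calls per prediction |
|---|---|---|---|
| Zhu and Nowak, general $\mathcal F$ | $\widetilde O(\theta d/\gamma^2)$ | $\widetilde O(\theta d/(\varepsilon\gamma^3))$ | $\widetilde O(1/\gamma^2)$ |
| Zhu and Nowak, convex $\mathcal F$ | $\widetilde O(\theta d/\gamma^2)$ | $\widetilde O(\theta d/(\varepsilon\gamma))$ | $\widetilde O(\log(1/\gamma))$ |
| This paper, general $\mathcal F$ | $\widetilde O(\theta d/\gamma^2)$ | $\widetilde O(\theta\gamma/\varepsilon)$ | $2$ |

These guarantees use the disagreement coefficient at one scale only. Under that weaker assumption, the trade-off in $Q$ becomes a threshold.

**Theorem 2 (Informal).** *Suppose only that the pseudo-dimension and $\theta(\gamma/16)$ are bounded by a sufficiently large constant. Then $\widetilde O(\gamma/\varepsilon)$ training calls allow learning from $\widetilde O(1/\gamma^2)$ labels. With $o(\gamma/\varepsilon)$ training calls, $\Omega(1/(\varepsilon\gamma))$ labels are necessary.*

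**Paper organization.** Section 2 states the lower bounds. Section 3 gives the algorithm and derives Theorem 1. Section 4 treats the single-scale assumption. Proofs appear in the appendices.

### 1.4 Additional related work

Krishnamurthy et al. (2019) and Foster et al. (2018) compute confidence intervals by adding one fictitious example to a regression problem. Our single-point test is a version of that idea. Later regression-based active learners (Sekhari et al., 2023; Ganju et al., 2025) still evaluate a version-space condition on each unlabeled example. Ganju et al. fit separate models on shrinking regions, as we do. We know of no earlier lower bound on regression-oracle calls in active learning, either in training or at inference time.

Lower bounds on oracle calls are known in adversarial online learning (Hazan and Koren, 2016). The closest are the trade-offs between ERM calls and mistakes or regret due to Attias, Hanneke and Ramaswami (2025, 2026). They use the same access model, in which the class is known only through its oracle. Our instances are i.i.d. and realizable, so one call suffices to learn them. The difficulty comes from saving labels and from abstaining properly.

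Our algorithm draws on pooled testing (Dorfman, 1943), fitting random signs (Koltchinskii, 2001), sensitivities (Langberg and Schulman, 2010), iterative reweighting (Clarkson, 1995) and sample compression (Littlestone and Warmuth, 1986). The link between star configurations, disagreement and compression is due to Hanneke and Yang (2015) for binary classes. Foster et al. (2020) introduced the real-valued star number.

## 2 Lower bounds on oracle calls

We say that a finite class has *complexity at most $D$* if $\log_2|\mathcal F|\le D$ and its eluder dimension (Appendix A) is at most $D$ at every scale. Then $\mathrm{Pdim}(\mathcal F)\le D$, and $\theta(\nu)\le4D$ for all $\nu$. Thus all the complexity measures used by Zhu and Nowak are $O(D)$.

Here and in Section 4, $c>0$ is a small absolute constant, $\gamma\le1/24$, $\varepsilon\le c\gamma$ and $N,Q\ge1$. The bounds hold even if the learner knows $\mathcal D$ and may request independent labels repeatedly at points of its choice.

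### 2.1 Calls at inference time

**Theorem 3.** *Let $p\in[0,1]$, and let $d\ge\ln(Q/\varepsilon)$ be an integer. Suppose that an $(N,Q)$-learner returns an $(\varepsilon,p)$-good classifier with probability at least $3/4$ on every realizable problem whose class has complexity $O(d)$. Then*
$$N\ge\frac{c\,d}{(\varepsilon+p\gamma)^2}.$$

The classifier may make one call on every input and arbitrarily many on a fraction $p$ of inputs. At $p=0$ the bound is $\Omega(d/\varepsilon^2)$. Passive least squares attains this rate, up to logarithms, without ever abstaining.

### 2.2 Calls during training

The next bound does not require proper abstention, and it allows unlimited calls at inference time.

**Theorem 4.** *Suppose that an $(N,Q)$-learner achieves Chow's excess error at most $\varepsilon$ with probability at least $3/4$ on every realizable problem whose class has complexity $O(\ln(\gamma/\varepsilon))$. Then*
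$$Q\cdot\left(N+\frac{\ln(\gamma/\varepsilon)}{\gamma^2}\right)\ge\frac{c}{\varepsilon\gamma}.$$

The right side is the passive rate for learning with abstention (Bousquet and Zhivotovskiy, 2021). Saving a given factor in labels therefore costs about the same factor in calls. The hard instances have $|\eta-1/2|\ge2\gamma$ everywhere, so the bound also applies to ordinary active learning under Massart noise.

## 3 Active learning with few oracle calls

Our algorithm uses two operations. The logarithmic factor $L$ is set in Algorithm 1.

**Fitting.** To *fit on $\mu$ at level $\rho$*, request the labels of $\lceil dL^2/\rho\rceil$ examples drawn from $\mu$. Let $\widehat R$ be the mean square loss on them, and obtain a minimizer $\widehat f$ with one call. Write
$$g_f=f-\widehat f,\qquad \Delta(f)=\widehat R(f)-\widehat R(\widehat f).$$

**Probing.** Let $S$ be a list of unlabeled points with signs $\sigma_x\in\{\pm1\}$. To *probe $S$ at height $t\le1/2$*, maximize each of the two scores
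$$J_\pm(f)=\sum_{x\in S}\big(\pm2\sigma_xg_f(x)-g_f(x)^2\big)-\frac{t}{8\rho}\Delta(f).$$
Each maximization is one call: add to the suitably weighted labeled data the points of $S$, with weight one and targets $\widehat f(x)\pm\sigma_x$. The probe is *positive* if either maximum exceeds $5t/4$.

For a single point $z$, the pair of calls does not depend on $\sigma_z$. If its probe is positive, its *witness* $f_z$ is a returned function with score above $5t/4$, with preference given to the call with target $\widehat f(z)+1$. Define
$$\phi_z(x)=\min\big\{1,\ g_{f_z}(x)^2/g_{f_z}(z)^2\big\}.$$

Algorithm 1 probes whole batches to find points where $\widehat f$ may be wrong. It then uses a few witnesses to describe a region containing those points. Membership in this region can be checked without the oracle.

---

**Algorithm 1** Estimation by pooled probes

**Input:** resolution $\nu\le1/4$, accuracy $\varepsilon$, confidence $\delta$, a power of two $k\ge1$, and positive integers $d\ge\mathrm{Pdim}(\mathcal F)$ and $\theta\ge\theta(\nu/(2k))$.

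1. Let $L=\lceil C_0\ln\frac{k\theta d}{\varepsilon\nu\delta}\rceil$ for a large absolute constant $C_0$. Set
$$\rho=\frac{\nu^2}{k\min\{k,d\}\,\theta L^5},\qquad r=\theta L^3,\qquad B=\left\lceil\theta L^7\Big(1+\frac{\nu}{k\varepsilon}\Big)\right\rceil,\qquad A_1=\mathcal X.$$
2. For epochs $m=1,\dots,\lceil\log_2(2/\varepsilon)\rceil$:
   - Let $\mu=\mathcal D(\cdot\mid A_m)$. Fit on $\mu$ at level $\rho$, obtaining $\widehat f_m$.
   - For each height $t\in\{\nu,2\nu,4\nu,\dots\}$ with $t\le1/2$:
     - Draw $B$ batches of $K=kt/\nu$ points from $\mu$, with independent uniform signs.
     - Probe each batch. Whenever a block of more than one point is positive, probe its two halves. Stop after $20L$ probes per batch. *Flag* the single points found positive.
     - Choose flagged points $z_1,\dots,z_r$, with repeats allowed, such that $C_t=\{x:\sum_i\phi_{z_i}(x)\ge1\}$ contains all flagged points (Lemma 9). If no point is flagged, let $C_t=\emptyset$.
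   - Set $A_{m+1}=A_m\cap\bigcup_tC_t$.
3. **Return** $\widehat\eta$, equal to $\widehat f_m$ on $A_m\setminus A_{m+1}$ and to $0$ on the last region.

---

Conditional samples are obtained by rejection. If $\lceil4L/\varepsilon\rceil$ consecutive examples are rejected, the sampler *gives up* and the current $A_m$ becomes the last region. Below, $\widetilde O$ hides powers of $L$.

**Proposition 1.** *Algorithm 1 uses $\widetilde O(k\min\{k,d\}\,\theta d/\nu^2)$ labels and $\widetilde O(\theta+\theta\nu/(k\varepsilon))$ calls. With probability at least $1-\delta$,*
$$\mathbb E_{\mathcal D}\big[\,|\widehat\eta-\eta|\cdot\mathbb 1(|\widehat\eta-\eta|>\nu)\big]\le\varepsilon.$$

We obtain proper abstention from one more fit, on the region near the decision boundary.

---

**Algorithm 2** Proper abstention with two calls

1. Run Algorithm 1 with resolution $\gamma/8$, accuracy $\varepsilon/4$ and confidence $\delta/2$. Let $W=\{x:|\widehat\eta(x)-1/2|\le\gamma/8\}$.
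2. Using the same $L$ and sampler, fit on $\mathcal D(\cdot\mid W)$ at level $\rho'=L^{-3}\min\{(\varepsilon+p\gamma)^2,\gamma^2/\theta\}$, obtaining $\widehat f$. If the sampler gives up, return $\mathbb 1(\widehat\eta\ge1/2)$.
3. **Return** the following classifier.
   - If $x\notin W$, predict $\mathbb 1(\widehat\eta(x)\ge1/2)$.
   - If $x\in W$, then with probability $p$ probe $x$ at height $\gamma/2$, using the fit from step 2. Abstain if this probe is made, it is negative, and $|\widehat f(x)-1/2|\le\gamma/2$. Otherwise predict $\mathbb 1(\widehat f(x)\ge1/2)$.

---

**Theorem 5.** *Let $p\in[0,1]$, let $k$ be a power of two, and let $d\ge\mathrm{Pdim}(\mathcal F)$ and $\theta\ge\theta(\gamma/(16k))$. With probability at least $1-\delta$, Algorithm 2 returns an $(\varepsilon,p)$-good classifier that never makes more than two calls. It uses*
$$N=\widetilde O\left(\frac{d}{(\varepsilon+p\gamma)^2}+\frac{k\min\{k,d\}\,\theta d}{\gamma^2}\right)\ \text{labels and}\quad Q=\widetilde O\left(\theta+\frac{\theta\gamma}{k\varepsilon}\right)\ \text{training calls.}$$

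- **Comparison to Zhu and Nowak (2022).** Taking $k=p=1$ gives the last row of the table. The analysis uses scale $\gamma/16$ in place of their $\gamma/4$. It also has larger logarithmic factors and uses more unlabeled examples, though still polynomially many.
- **Tightness.** The first term of $N$ has no factor $\theta$. It matches Theorem 3 in all of $d,\varepsilon,p$ and $\gamma$.

**Corollary 1.** *Let $\gamma\le1/24$ and $\varepsilon\le c\gamma$. Consider the classes with $\mathrm{Pdim}(\mathcal F)$ and $\sup_\nu\theta(\nu)$ at most $\ln^2(1/\varepsilon)$. There is an absolute constant $C$ such that, for $\ln^C(1/\varepsilon)\le Q\le\varepsilon^{-10}$ and $p\in[0,1]$, the least $N$ for which an $(N,Q)$-learner returns an $(\varepsilon,p)$-good classifier with probability $3/4$ on all these classes is*
$$\widetilde\Theta\big((\varepsilon+p\gamma)^{-2}+(Q\varepsilon\gamma)^{-1}\big).$$

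**Remark 1.** The inference calls are the price of exact proper abstention. Run Algorithm 1 with resolution $\gamma/2$ and accuracy $\varepsilon/2$. Abstain where $|\widehat\eta-1/2|\le\gamma/2$, and threshold $\widehat\eta$ elsewhere. By (1) and Proposition 1, this classifier has Chow's excess error at most $\varepsilon$ and makes no calls. It may, however, abstain improperly on a set of mass up to $\varepsilon/\gamma$.

## 4 Extension: disagreement bounded at a single scale

To make fewer than $\gamma/\varepsilon$ calls, Theorem 5 needs the disagreement coefficient at scales well below $\gamma$. This requirement cannot be removed.

**Theorem 6.** *Fix an integer $k\ge1$. Suppose that an $(N,Q)$-learner achieves Chow's excess error at most $\varepsilon$ with probability at least $3/4$ on every realizable problem with $\theta(\gamma/k)=1$ and $\mathrm{Pdim}(\mathcal F)\le4k+1$. Then, even with unlimited calls at inference time,*
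$$Q\ge\frac{c\,\gamma}{k\varepsilon}\qquad\text{or}\qquad N\ge\frac{c}{\varepsilon\gamma}.$$

Theorem 2 follows from Theorem 6 with $k=16$ and Theorem 5 with $k=p=1$.

Our training-time bounds match in $\varepsilon$ and $\gamma$, but we leave their optimal polynomial dependence on $\theta$ and $d$ open. Our hard classes are not convex, and we prove no lower bound for convex classes.

## References

- I. Attias, S. Hanneke and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
- I. Attias, S. Hanneke and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.
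- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
- R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 1943.
- D. Foster, A. Agarwal, M. Dudík, H. Luo and R. Schapire. Practical contextual bandits with regression oracles. *ICML*, 2018.
- D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. arXiv:2010.03104, 2020.
- A. Ganju, S. Aiyer, V. Sriraman and K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
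- V. Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 2001.
- A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III and J. Langford. Active learning for cost-sensitive classification. *JMLR*, 2019.
- M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. *COLT*, 2021.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- A. Sekhari, K. Sridharan, W. Sun and R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.
- Y. Zhu and R. Nowak. Efficient active learning with abstention. *NeurIPS*, 2022. arXiv:2204.00043.

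## A Complexity measures and concentration results

A sequence $x_1,\dots,x_\ell$ is an *eluder sequence* at scale $u$ with base $f_0\in\mathcal F$ if there are witnesses $f_i\in\mathcal F$ with
$$|f_i(x_i)-f_0(x_i)|>u\qquad\text{and}\qquad\sum_{j<i}(f_i(x_j)-f_0(x_j))^2\le u^2.$$
The eluder dimension $\mathfrak e(\nu)$ is the greatest length of such a sequence over all bases and all $u\ge\nu$ (Russo and Van Roy, 2013; Foster et al., 2020). The points of an eluder sequence are distinct, as are its witnesses. Every subsequence is again an eluder sequence.

**Fact 1** (Foster et al., 2020). Every finite class satisfies $\theta(\nu)\le\max\{1,4\mathfrak e(\nu)\}$.

**Fact 2** (Krishnamurthy et al., 2019; Lemma 3 of Zhu and Nowak, 2022). Let $\mathrm{Pdim}(\mathcal F)\le d$, and let $\widehat R$ be the mean square loss on $n\ge2$ labeled examples from $\mu$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
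$$\|f-f^\star\|_\mu^2\le2\big(\widehat R(f)-\widehat R(f^\star)\big)+O\big(d\ln(n/\delta)/n\big).$$

**Fact 3** (Sauer's lemma and the VC theorem). A set system of VC dimension $d$ has at most $(j+1)^d$ patterns on $j$ points. With probability at least $3/4$, all its empirical frequencies on $M\ge2$ i.i.d. points are within $O(\sqrt{d\ln M/M})$ of their expectations.

**Fact 4** (Standard divergence bounds). The KL divergence from $\mathrm{Bernoulli}(a)$ to $\mathrm{Bernoulli}(b)$ is at most $(a-b)^2/(b(1-b))$. For any laws $P,P'$ and event $E$,
$$\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2},\qquad P(E)\le\frac{\mathrm{KL}(P\|P')+\ln2}{\ln(1/P'(E))}.$$

Notation introduced in Appendices B and C is local to each.

## B Proofs of results in Section 2

Our hard classes have the form $\mathcal F_\omega=\mathcal G\cup\{f_\omega\}$. Here $\mathcal G$ is a fixed finite class of decoys and $\omega$ is random. Fix an oracle $\mathcal O_0$ for $\mathcal G$. A call *exposes* $\omega$ if $f_\omega$ has strictly smaller loss than every decoy. The oracle $\mathcal O_\omega$ returns $f_\omega$ on such calls and agrees with $\mathcal O_0$ on all others. It is a valid oracle for $\mathcal F_\omega$.

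The *transcript* consists of the learner's coins, examples, labels and oracle answers. It determines the returned classifier as a procedure with access to an oracle.

**Example 1.** Let $\mathcal D$ be uniform on $[n]$, with $n$ large. Split $[n]$ into $d$ equal blocks, and let $j(x)$ be the block of $x$. Let $\Sigma$ be the list of sign vectors in Lemma 3. Fix a level $v_0$, an integer $m\ge1$, and $0<\alpha\le\gamma$. Fix $\beta$ with either $\beta=0$ or $2\alpha\le\beta\le\gamma$. The baselines and decoys are
$$\bar f_b(x)=v_0+\beta b_{j(x)},\qquad \mathcal G=\{\bar f_b+\alpha\sigma:\ b\in\{\pm1\}^d,\ \sigma\in\Sigma\}.$$
For a given $b$, let $\omega=(\sigma,\tau,z_1,\dots,z_m)$ have independent entries. The word $\sigma$ is uniform in $\Sigma$, the direction $\tau$ is a sign, and each $z_i$ is uniform in $[n]$. With $Z=\{z_1,\dots,z_m\}$, put
$$f_\omega(x)=\begin{cases}\bar f_b(x)+5\gamma\tau,&x\in Z,\\ \bar f_b(x)+\alpha\sigma_x,&x\notin Z.\end{cases}$$
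The *pull* of a call at $x$ is $a_x=\sum w\,(y-\bar f_b(x))$, summed over its triples located at $x$. Finally, set
$$\kappa=\big\lceil(6m\gamma/\alpha)^2+8\ln n\big\rceil,\qquad \xi=(m\kappa+3)/n.$$

**Proof of Theorem 3.** Let $\beta=8(\varepsilon+p\gamma)$. First assume $\beta\le\gamma$, and suppose for contradiction that $N\le d/(1000\beta^2)$. Use Example 1 with $b$ and $\tau$ uniform, $\eta=f_\omega$, and
$$v_0=\tfrac12,\qquad\alpha=\varepsilon^2/d,\qquad m=\lceil10\gamma/\varepsilon\rceil,\qquad n=d\lceil(dQ/\varepsilon)^{10}\rceil.$$
All values lie in $[1/4,3/4]$. Since $\ln n=O(d)$, Lemma 4 bounds the complexity by $O(d)$.

Write $o(1)$ for terms that become uniformly small as the constant $c$ decreases. We have $m\le1/\varepsilon$ and $\xi=O(d^2\varepsilon^{-7}/n)$. Hence $Q\xi$, $m\xi$, $\xi/\varepsilon$, $N(\alpha^2+m/n)$ and $1/d$ are all $o(1)$.

In the *reference experiment*, the transcript $T$ is generated with oracle $\mathcal O_0$ and label means $\bar f_b$. Thus $\omega$ is independent of $(b,T)$. The classifier is still evaluated with oracle $\mathcal O_\omega$ and $\eta=f_\omega$. By Lemmas 1 and 2, applied for each $b$, the laws of $(b,\omega,T)$ in the reference and true experiments are $o(1)$ apart in total variation. It suffices to show that the classifier fails to be good with probability at least $0.47-o(1)$ in the reference experiment.

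*Step 1: the labels reveal little about $b$.* Run the classifier on input $x$ with coins $u$ and oracle $\mathcal O_0$. If it makes at most one call and predicts $1$ or $0$, let $s(x,u)$ be $+1$ or $-1$, respectively. Otherwise let $s(x,u)=0$. The function $s$ depends only on $T$. Put
$$Y=\mathbb E_{x,u}\big[s(x,u)\,b_{j(x)}\big].$$
If the labels were fair coins, $T$ would be independent of $b$, and Hoeffding's inequality would give $\Pr(Y>1/2)\le e^{-d/8}$. By the chain rule, the KL divergence from the reference law of $(b,T)$ to that law is at most $4N\beta^2$. Fact 4 gives
$$\Pr(Y>1/2)\le\frac{4N\beta^2+\ln2}{d/8}\le0.032+o(1). \tag{3}$$

Fix $(b,T)$ with $Y\le1/2$. For each sign $\tau$ and point $x$, let $U_{x,\tau}$ be the set of coins for which the run with $\mathcal O_0$ abstains at $x$, after either no call or a single call with $\tau a_x\le0$. Let $V_\tau$ be the set of $x$ for which $U_{x,\tau}$ has positive probability. These are the points where the classifier may abstain without checking direction $\tau$.

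*Step 2: the case $|V_+\cup V_-|\ge\varepsilon n/\gamma$.* With probability at least $1/2$ over $\tau$, we have $|V_\tau|\ge\varepsilon n/(2\gamma)$. In that event, some $z_i$ lies in $V_\tau$ with probability at least $1-e^{-5}$.

Condition on $\tau$ and on $z_i=x\in V_\tau$. Since $|\eta(x)-1/2|\ge4\gamma$, proper abstention requires an exposing call for almost every $u\in U_{x,\tau}$. For each such $u$, Lemma 2 bounds the probability of exposure by $\xi$. By Fubini's theorem, the requirement is met with probability at most $\xi$. A union bound over $i$ shows that the classifier abstains improperly with probability at least
$$\tfrac12(1-e^{-5})-m\xi\ge0.49.$$

*Step 3: the case $|V_+\cup V_-|<\varepsilon n/\gamma$.* Call $(x,u)$ *disturbed* if $x\in Z$ or the classifier's first call exposes $\omega$. Let $\zeta$ be the probability of this event over $(x,u)$. Then $\mathbb E_\omega\zeta\le m/n+\xi\le2\xi$, so $\zeta\le\varepsilon$ with probability $1-o(1)$.

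Suppose that $\zeta\le\varepsilon$ and that the classifier makes two or more calls with probability at most $p$. On undisturbed pairs, the runs with $\mathcal O_0$ and $\mathcal O_\omega$ agree until a second call is issued. Outside $V_+\cup V_-$, the run with $\mathcal O_0$ almost surely does not abstain before making two calls. Therefore
$$\Pr_{x,u}(s=0)\le p+\zeta+\varepsilon/\gamma.$$

The excess loss at $(x,u)$ is at least
$$\beta\big(1-s(x,u)b_{j(x)}\big)-2\alpha-2\gamma\,\mathbb 1(s=0)-3\gamma\,\mathbb 1(\text{disturbed}).$$
Indeed, if either indicator is one, this expression is at most $-\gamma$, the least possible value of (1). Otherwise the excess loss equals $|\eta(x)-1/2|-s(x,u)(\eta(x)-1/2)$, and $\eta(x)-1/2$ is within $\alpha$ of $\beta b_{j(x)}$.

Averaging, Chow's excess error is at least
$$\beta/2-2\alpha-2(p\gamma+\varepsilon)-5\gamma\zeta\ \ge\ 2\varepsilon-2\alpha-5\gamma\varepsilon\ >\ \varepsilon.$$
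So in this case the classifier fails with probability $1-o(1)$. Together with (3) and Step 2, the failure probability is at least $0.968\cdot0.49-o(1)\ge0.47-o(1)$, as required.

It remains to treat $\beta>\gamma$. Take $\mathcal D$ uniform on $[d]$ and $\mathcal F=\{1/2+2\gamma b:b\in\{\pm1\}^d\}$, which has complexity $d$. Let $s\in\{1,-1,0\}$ encode the outputs $1,0,\bot$, and let $Y=\mathbb E_{x,u}[s\,b_x]$. By (1), Chow's excess error is at least $\gamma(1-Y)/2$, so success requires $Y>1/2$. The argument for (3), with $2\gamma$ in place of $\beta$, gives $N>d/(4000\gamma^2)\ge d/(4000\beta^2)$. ∎

**Proof of Theorem 4.** Use Example 1 with
$$n=\lfloor\gamma/(3\varepsilon)\rfloor,\qquad d=m=\tau=1,\qquad\beta=0,\qquad v_0=\tfrac12-3\gamma,\qquad\alpha^2=\min\Big\{\gamma^2,\frac1{400N}\Big\}.$$
By Lemma 4, the complexity is $O(\ln n)$. For each $\omega$, consider two problems with the same class and oracle. One has $\eta=v_0+\alpha\sigma$, and the other has $\eta=f_\omega$.

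In both problems $|\eta-1/2|\ge2\gamma$, so any output other than the Bayes label has excess loss at least $\gamma$. A successful classifier therefore outputs the Bayes label at $z_1$ with probability at least $1-n\varepsilon/\gamma\ge2/3$. The two Bayes labels at $z_1$ differ, so no transcript succeeds on both problems. The two transcript laws are thus at least $1/2$ apart in total variation.

Compare each of them with the law generated by $\mathcal O_0$ and constant label mean $v_0$. Lemmas 1 and 2 give
$$Q\xi+\sqrt{3Nv}\ge1/4, \tag{4}$$
where $v=\alpha^2+25\gamma^2/n$.

If $N>n/(10^4\gamma^2)$, the theorem holds. Otherwise $3Nv\le6/400<1/64$, and (4) gives $Q(\kappa+3)\ge n/8$. Since $\kappa=O(\gamma^2N+\ln n)$, the theorem follows. ∎

### B.1 Supporting lemmas

**Lemma 1 (Hiding).** *Let $P_0$ be the transcript law of an $(N,Q)$-learner with oracle $\mathcal O_0$ and label means $\bar f$. Let $P_\omega$ be the law with oracle $\mathcal O_\omega$ and label means $\eta_\omega\in[1/4,3/4]$. Suppose that every fixed call exposes $\omega$ with probability at most $\xi$, and that $\mathbb E_\omega(\eta_\omega(x)-\bar f(x))^2\le v$ for every $x$. Then*
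$$\mathbb E_\omega\mathrm{TV}(P_0,P_\omega)\le Q\xi+\sqrt{3Nv}.$$

*Proof.* Let $P'_\omega$ be the law with oracle $\mathcal O_0$ and label means $\eta_\omega$. Let $E_\omega$ be the event that no training call exposes $\omega$. The laws $P_\omega$ and $P'_\omega$ agree on $E_\omega$. So for every event $H$,
$$P_\omega(H)\ge P'_\omega(H\cap E_\omega)\ge P_0(H)-P_0(E_\omega^c)-\mathrm{TV}(P_0,P'_\omega).$$
Under $P_0$ the calls are independent of $\omega$, so $\mathbb E_\omega P_0(E_\omega^c)\le Q\xi$.

Let $N_x$ count the labels requested at $x$. The chain rule and Fact 4 give
$$\mathrm{KL}(P_0\|P'_\omega)\le6\sum_x\mathbb E_{P_0}[N_x]\,(\eta_\omega(x)-\bar f(x))^2.$$
The mean over $\omega$ is at most $6Nv$. Pinsker's and Jensen's inequalities complete the proof. ∎

**Lemma 2 (Exposure).** *In Example 1, fix $b$, $\tau$ and a call. The call exposes $\omega$ with probability at most $\xi$. This remains true conditionally on $z_i=x$, for any $i$ and any $x$ with $\tau a_x\le0$.*

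*Proof.* We may assume $\kappa\le n$, since otherwise $\xi>1$. Let $w_x$ be the total weight of the call at $x$. Up to a constant, the loss of $\bar f_b+g$ is $\sum_xw_xg(x)^2-2\langle a,g\rangle$.

The quadratic term is the same for all decoys with baseline $\bar f_b$. The best of them therefore improves on $\bar f_b+\alpha\sigma$ by $2\alpha\,\mathrm{gap}(a,\sigma)$, where
$$\mathrm{gap}(a,\sigma)=\max_{\sigma'\in\Sigma}\langle a,\sigma'\rangle-\langle a,\sigma\rangle.$$
Passing from $\bar f_b+\alpha\sigma$ to $f_\omega$ does not decrease the quadratic term. It moves each value on $Z$ by at most $6\gamma$, in direction $\tau$. Exposure thus requires
$$\alpha\,\mathrm{gap}(a,\sigma)<6\gamma\sum_{z\in Z}\max\{\tau a_z,0\}.$$

Let $I$ index $\kappa$ largest values of $|a_x|$, and let $t$ be the smallest of these values. With probability at least $1-m\kappa/n$, no $z_j$ with $\tau a_{z_j}>0$ lies in $I$. This holds under the stated conditioning as well. Exposure then requires $\mathrm{gap}(a,\sigma)<6m\gamma t/\alpha\le t\sqrt\kappa$, which has probability at most $3/n$ by Lemma 3. ∎

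**Lemma 3 (Decoy code).** *For all large $n$, there is a list $\Sigma$ of $n^8$ vectors in $\{\pm1\}^n$ with the following properties.*

1. *Let $a\in\mathbb R^n$, let $\kappa$ be an integer with $8\ln n\le\kappa\le n$, and let $t$ be the $\kappa$-th largest $|a_x|$. At most a fraction $3/n$ of $\Sigma$ satisfies $\mathrm{gap}(a,\sigma)<t\sqrt\kappa$.*
2. *For $\ell=\lceil20\log_2n\rceil$, there are no words $\sigma^0,\dots,\sigma^\ell\in\Sigma$ and points $x_1,\dots,x_\ell$ such that each $\sigma^i$, $i\ge1$, differs from $\sigma^0$ at $x_i$ and agrees with it at $x_1,\dots,x_{i-1}$.*

*Proof.* Draw the words independently and uniformly. A configuration as in property 2 has distinct words and distinct points. The probability that one exists is at most $n^{9(\ell+1)}2^{-\ell(\ell+1)/2}\le n^{-\ell-1}$.

Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By Fact 3, we can therefore choose $\Sigma$ with property 2 so that the frequency of every open halfspace in $\Sigma$ is within $n^{-3}$ of its uniform measure.

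Suppose that property 1 fails for $a$. Then $t>0$. Let $M=\max_{\Sigma}\langle a,\sigma\rangle$. A uniform vector $\sigma$ of the whole cube satisfies $\langle a,\sigma\rangle>M-t\sqrt\kappa$ with probability at least $2/n$.

Among the $\kappa$ coordinates with largest $|a_x|$, call $x$ *opposed* if $a_x\sigma_x<0$. At least $\kappa/4$ are opposed, except with probability $e^{-\kappa/8}\le1/n$. Flip each opposed coordinate independently with probability $4/\sqrt\kappa$, obtaining $\sigma'$. Given at least $\kappa/4$ opposed coordinates, the number of flips is binomial with mean at least $\sqrt\kappa\ge8$. By Chebyshev's inequality, it is at least $\sqrt\kappa/2$ with probability at least $1/2$. Each flip adds at least $2t$ to the inner product. Hence
$$\Pr(\langle a,\sigma'\rangle>M)\ge1/(2n).$$

The vector $\sigma'$ has independent coordinates, $\kappa$ of which have mean $\pm4/\sqrt\kappa$ and the rest mean zero. Its density with respect to the uniform measure has second moment $(1+16/\kappa)^\kappa\le e^{16}$. By Cauchy–Schwarz, the halfspace $\{\langle a,\cdot\rangle>M\}$ has uniform measure at least $e^{-16}/(4n^2)>n^{-3}$. But it contains no word of $\Sigma$, a contradiction. ∎

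**Lemma 4 (Complexity).** *Every class $\mathcal F_\omega$ in Example 1 has complexity $O(d+\ln n)$.*

*Proof.* We have $|\mathcal F_\omega|\le2^dn^8+1$. Consider first an eluder sequence for $\mathcal G$ at scale $u$.

Call an index $i$ *coarse* if its witness and the base have different baselines at $x_i$. The absolute difference of the two functions then lies in $[\beta,3\beta]$ throughout the block of $x_i$. If a block holds $q$ coarse indices, the last one gives $(q-1)\beta^2\le u^2<9\beta^2$. So there are at most $9d$ coarse indices.

At any other index, the absolute difference is $2\alpha$, so $u<2\alpha$. Every nonzero difference between decoys has magnitude at least $2\alpha$. The witness therefore equals the base at all earlier points, and their words agree there. By Lemma 3, there are $O(\ln n)$ such indices.

Now add $f_\omega$. If it is not the base, it witnesses at most one index. If it is the base, the points outside $Z$ form an eluder sequence for $\mathcal G$ with base $\bar f_b+\alpha\sigma$. On $Z$, every decoy differs from $f_\omega$ by between $2\gamma$ and $8\gamma$, so at most $16$ points of the sequence lie in $Z$. ∎

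## C Proofs of results in Section 3

All sample sizes and inverse accuracies are bounded by fixed polynomials in $k,\theta,d,1/\varepsilon,1/\nu$ and $L$. Taking $C_0$ large, we may assume that $L$ exceeds their logarithms and any absolute constant that appears below.

Write $g^\star=f^\star-\widehat f$. Call a fit on $\mu$ at level $\rho$ *accurate* if
$$\|g^\star\|_\mu^2\le\rho,\qquad\Delta(f^\star)\le\rho,\qquad\|g_f\|_\mu^2\le4(\Delta(f)+\rho)\quad\text{for all }f\in\mathcal F. \tag{5}$$
A fit is accurate with probability at least $1-e^{-L}$, because Fact 2 then holds with additive term $\rho$. Applying that fact to $\widehat f$ gives the first two inequalities. Applying it to $f$ gives $\|f-f^\star\|_\mu^2\le2\Delta(f)+\rho$, and the third follows from $\|g_f\|_\mu^2\le2\|f-f^\star\|_\mu^2+2\|g^\star\|_\mu^2$.

Points accepted by rejection sampling are i.i.d. and independent of the waiting times. We may therefore analyze each epoch as if all its points were drawn in advance.

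**Proof of Proposition 1.** There are at most $L$ epochs and $L$ heights. Each epoch uses $\lceil dL^2/\rho\rceil$ labels and at most $1+40BL^2$ calls. This gives the stated budgets.

Fix an epoch, and condition on its fit being accurate. By Lemma 5 and (5), every flagged $z$ has $\mathbb E_\mu\phi_z\le128\rho/\nu^2$. Markov's inequality gives $\mu(C_t)\le128r\rho/\nu^2\le128/L^2$. Summing over heights,
$$\mathcal D(A_{m+1})\le\mathcal D(A_m)/2. \tag{6}$$

Let $U_t=\{x:|g^\star(x)|>t\}$. We claim that, with probability at least $1-e^{-L}$,
$$\mu(U_t\setminus C_t)\le\varepsilon/(L^2t). \tag{7}$$
Fix an $r$-tuple of positions among the $BK$ sampled points, or the empty tuple. Condition on the batches that contain those positions. Discard the tuple unless all its points have positive single-point probes. A witness depends only on its point, the height and the fit, so the tuple determines a candidate set $C$.

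Suppose that $C$ violates (7). Lemma 8 describes disjoint events for the $K$ positions in a batch. Hence each of the at least $B-r$ other batches independently flags a point of $U_t\setminus C$ with probability at least
$$\frac K2\cdot\frac{\varepsilon}{L^2t}=\frac{k\varepsilon}{2L^2\nu}.$$
If any batch does so, the tuple cannot be chosen, since $C_t$ contains all flagged points. We have $B-r\ge\theta L^7\nu/(k\varepsilon)$, and there are at most $e^{rL}$ tuples. Thus (7) fails with probability at most $\exp(\theta L^4-\theta L^5/2)\le e^{-L}$.

If $\mathcal D(A_m)>\varepsilon/2$, each conditional draw gives up with probability at most $e^{-2L}$, and there are at most $e^L$ draws in total. A union bound shows that, with probability at least $1-\delta$, (6) and (7) always hold and the last region has mass at most $\varepsilon/2$.

The largest height exceeds $1/4$, so $|g^\star|\,\mathbb 1(|g^\star|>\nu)\le\sum_t4t\,\mathbb 1_{U_t}$. Also, $A_m\setminus A_{m+1}$ is disjoint from every $C_t$ of epoch $m$. Therefore
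$$\mathbb E\big[|\widehat\eta-\eta|\,\mathbb 1(|\widehat\eta-\eta|>\nu)\big]\le\frac\varepsilon2+\sum_m2^{1-m}\sum_t\frac{4\varepsilon}{L^2}\le\frac\varepsilon2+\frac{8\varepsilon}L\le\varepsilon.\qquad∎$$

**Proof of Theorem 5.** The budgets follow from Proposition 1 and the definition of $\rho'$. The classifier makes two calls with probability at most $p$, and otherwise makes none.

With probability at least $1-\delta$, Proposition 1 applies, and step 2 either gives an accurate fit or gives up with $\mathcal D(W)\le\varepsilon/8$. Assume this event.

Let $H=\{x:|\widehat\eta(x)-\eta(x)|>\gamma/8\}$. Then $\mathbb E[|\widehat\eta-\eta|\mathbb 1_H]\le\varepsilon/4$, and so $\mathcal D(H)\le2\varepsilon/\gamma$. Thresholding a value $v$ has excess loss at most $2|v-\eta(x)|$. Outside $W$, the prediction can differ from $h^\star$ only on $H$. That region therefore contributes at most $\varepsilon/2$. If the sampler gave up, the proof is complete.

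Otherwise let $\mu=\mathcal D(\cdot\mid W)$. By Lemma 5, a negative probe at $x$ implies $|\widehat f(x)-\eta(x)|\le\gamma/2$. The classifier thus abstains only where $|\eta(x)-1/2|\le\gamma$. In particular, no abstention has positive excess loss.

Let $G$ be the set of $x\in W\setminus H$ that have a negative probe and satisfy $|g^\star(x)|\le\gamma/4$. On $G$ we have $|\eta-1/2|\le\gamma/4$ and $|\widehat f-1/2|\le\gamma/2$. So on $G$ the classifier abstains with probability $p$, at excess loss at most $-3\gamma/4$. By (5), the mean excess loss under $\mu$ is at most
$$2\sqrt{\rho'}-\tfrac34p\gamma\,\mu(G). \tag{8}$$

*Case 1: $\mu(H)>1/4$.* Then $\mathcal D(W)\le8\varepsilon/\gamma$. Since $2\sqrt{\rho'}\le\gamma/16$, the region $W$ contributes at most $\varepsilon/2$.

*Case 2: $\mu(H)\le1/4$.* By (5), $\mu(|g^\star|>\gamma/4)\le16\rho'/\gamma^2\le1/8$. By Lemma 5, a positive probe at $x$ implies $\ell(x)\ge\gamma^2/(128\rho')$, where $\ell$ is the sensitivity defined in Lemma 6. By that lemma and Markov's inequality, such points have mass $O(1/L)\le1/8$. Thus $\mu(G)\ge1/2$. Since $2\sqrt{\rho'}\le(\varepsilon+p\gamma)/4$, expression (8) is at most $\varepsilon/4$.

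In both cases, Chow's excess error is at most $\varepsilon$. ∎

**Proof of Corollary 1.** For the upper bound, apply Theorem 5 with the least power of two $k$ that meets the budget $Q$. This gives $k=\widetilde O(1+\gamma/(Q\varepsilon))$. The bound follows because $\gamma^{-2}\le4(\varepsilon+p\gamma)^{-2}$.

For the lower bound, Theorem 3 with $d=\lceil\ln(Q/\varepsilon)\rceil$ gives the first term. It also gives $N=\Omega(\gamma^{-2}\ln(1/\varepsilon))$, so Theorem 4 yields $N=\Omega(1/(Q\varepsilon\gamma))$. Both theorems use classes of complexity $O(\ln(1/\varepsilon))$. ∎

### C.1 Supporting lemmas

Fix an accurate fit on $\mu$ at level $\rho$ and a height $t\le1/2$. Let $\lambda=t/(8\rho)$ and $\nu_0=\nu/(2k)$. Lemmas 5 and 6 also apply to the fit at level $\rho'$. The other lemmas use the parameters of Algorithm 1.

**Lemma 5 (Single points).** *If $|g^\star(x)|>t$, the probe of $x$ is positive. If the probe of $x$ is positive with witness $f$, then*
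$$|g_f(x)|>t/2\qquad\text{and}\qquad\Delta(f)+\rho\le32\rho\,g_f(x)^2/t^2.$$

*Proof.* The map $u\mapsto2u-u^2$ is increasing on $[0,1]$. If $|g^\star(x)|>t$, one of the two scores of $f^\star$ therefore exceeds $2t-t^2-t/8>5t/4$.

For a witness, $5t/4<2|g_f(x)|-\lambda\Delta(f)$. This gives $|g_f(x)|>t/2$. Since $\lambda\rho=t/8$, it also gives $\lambda(\Delta(f)+\rho)\le2|g_f(x)|\le4g_f(x)^2/t$. ∎

**Lemma 6 (Sensitivity).** *Let*
$$\ell(x)=\sup\Big\{\frac{g_f(x)^2}{\Delta(f)+\rho}:\ f\in\mathcal F,\ |g_f(x)|>\nu_0\Big\},$$
*with $\sup\emptyset=0$. Then $\mathbb E_\mu\ell\le32\theta L^2$.*

*Proof.* For $f$ in the supremum, choose $u\in\{\nu_0,2\nu_0,4\nu_0,\dots\}$ and $s\in\{\rho,2\rho,4\rho,\dots\}$ with $u<|g_f(x)|\le2u$ and $s\le\Delta(f)+\rho<2s$. There are at most $L^2$ possible pairs $(u,s)$. By (5),
$$\ell(x)\le\sum_{u,s}\frac{4u^2}{s}\,\mathbb 1\big(\exists f:\ |g_f(x)|>u,\ \|g_f\|_\mu^2\le8s\big).$$
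By (2) with $f_0=\widehat f$, each summand has mean at most $32\theta$. ∎

**Lemma 7 (Positive blocks are rare).** *A block $S$ of $j\le K$ independent points from $\mu$, with independent uniform signs, is positive with probability at most $2j/K$.*

*Proof.* Write $\|g\|_S^2=\sum_{x\in S}g(x)^2$ and $q=\min\{j,4dL\}$. We first show that, with probability at least $1-1/K$ over the signs,
$$\Big|\sum_{x\in S}\sigma_xg_f(x)\Big|\le\sqrt q\,\|g_f\|_S+t/32\quad\text{for all }f\in\mathcal F. \tag{9}$$
If $q=j$, this is Cauchy–Schwarz. Otherwise let $v=t/(64K)$. Apply Sauer's lemma to the patterns $\mathbb 1(f(x)>iv)$, for $x\in S$ and integers $0\le i<1/v$. Choosing one function per pattern gives a $v$-net in the maximum norm on $S$, of size at most $e^{dL}$.

By Hoeffding's inequality, all members of the net satisfy $|\sum\sigma_xg_f(x)|\le\sqrt q\|g_f\|_S$, except with probability $2e^{dL-2dL}\le1/K$. Passing from the net to $\mathcal F$ adds at most $(j+\sqrt{qj})v\le t/32$. This proves (9).

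Let $\ell(S)=\sum_{x\in S}\ell(x)$. The definition of $\ell$ gives
$$\|g_f\|_S\le\nu_0\sqrt j+\sqrt{\ell(S)(\Delta(f)+\rho)}.$$
We have $2\nu_0\sqrt{qj}\le2K\nu_0=t$ and $\lambda\rho=t/8$. So under (9),
$$J_\pm(f)\le t+\frac t{16}+\frac t8+2\sqrt{q\,\ell(S)(\Delta(f)+\rho)}-\lambda(\Delta(f)+\rho)\le\frac{19t}{16}+\frac{q\,\ell(S)}\lambda.$$
A positive probe therefore requires $\ell(S)>t^2/(128\rho q)$.

Since $K=kt/\nu$ and $t\ge\nu$, we have $qK/t^2\le4Lk\min\{k,d\}/\nu^2$. By Markov's inequality and Lemma 6, the requirement holds with probability at most
$$\frac jK\cdot\frac{128\rho\,qK}{t^2}\cdot32\theta L^2=\frac jK\cdot O(L^{-2})\le\frac jK.$$
Adding the failure probability of (9) completes the proof. ∎

**Lemma 8 (Search).** *Condition on the $i$-th point of a batch being $x$, where $|g^\star(x)|>t$. With probability at least $1/2$, this point is flagged and no other point of the batch has $|g^\star|>t$.*

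*Proof.* The blocks of the bisection form a tree with at most $L$ levels. Consider three events:

1. $\sum_{j\ne i}g^\star(x_j)^2\le t^2/16$.
2. Every block $S$ containing position $i$ satisfies $\big|\sum_{j\in S\setminus\{i\}}\sigma_jg^\star(x_j)\big|\le t/32$.
3. At most $8L$ blocks not containing position $i$ would be positive if probed.

We have $K\|g^\star\|_\mu^2/t^2\le k\rho/\nu^2\le L^{-5}$. By Markov's and Chebyshev's inequalities, events 1 and 2 fail with total probability at most $(16+1024L)L^{-5}\le1/4$. By Lemma 7, the count in event 3 has mean at most $2$ per level. That event therefore fails with probability at most $1/4$.

Assume all three events. Event 1 excludes any other point with $|g^\star|>t$. In every block containing position $i$, one of the two scores of $f^\star$ exceeds
$$2t-t^2-\frac t{16}-\frac{t^2}{16}-\frac t8\ge\frac{5t}4.$$
All blocks on the path to position $i$ are thus positive. There are at most $9L$ positive blocks in total, so the full search takes at most $1+18L$ probes. It finishes within the limit and flags $x$. ∎

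**Lemma 9 (Few witnesses suffice).** *If some point is flagged, there are flagged points $z_1,\dots,z_r$ with $\sum_i\phi_{z_i}(x)\ge1$ for every flagged $x$. They can be found greedily, without further calls.*

*Proof.* In any list of flagged points, call an entry $z_i$ *isolated* if $\sum_{j\ne i}\phi_{z_i}(z_j)<1$. Isolated entries are distinct points, because $\phi_z(z)=1$.

Fix $u\ge\nu_0$, and suppose that $n\ge1$ isolated entries satisfy $u<|g_{f_z}(z)|\le2u$. Under the uniform distribution on them, each of their witnesses has squared distance at most $8u^2/n$ from $\widehat f$. Inequality (2) gives $1\le8\theta/n$. By Lemma 5, at most $L$ such dyadic ranges cover all witnesses. So every list has at most $s=8\theta L$ isolated entries.

Let $w$ be any distribution on the flagged points, and let $\bar\phi=\mathbb E\phi_z(x)$ for independent $z,x\sim w$. Draw a list of $2s$ points from $w$. Each entry fails to be isolated with probability at most $2s\bar\phi$, yet at least $s$ entries always fail. Hence $\bar\phi\ge1/(4s)$. In particular, some flagged $z$ satisfies $\mathbb E_{x\sim w}\phi_z(x)\ge1/(4s)$.

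Now choose the $z_i$ in order. Give each flagged $x$ the weight $\exp(-\sum_{j<i}\phi_{z_j}(x))$, and choose $z_i$ as above for the normalized weights. Since $e^{-a}\le1-a/2$ on $[0,1]$, each step multiplies the total weight by at most $1-1/(8s)$. After $r=\theta L^3$ steps, the total is at most $BKe^{-L^2/64}\le1/e$. Every flagged $x$ then satisfies $\sum_i\phi_{z_i}(x)\ge1$. ∎

## D Omitted details for Section 4

**Proof of Theorem 6.** We use the framework of Appendix B with different decoys. Let $\mathcal D$ be uniform on $[n]$, where $n=\lfloor\gamma/(3\varepsilon)\rfloor$. Let $v_0=1/2-2\gamma$, and let $\omega=z$ be uniform in $[n]$. Put
$$\mathcal G=\{v_0+(\gamma/k)\mathbb 1_S:\ |S|\le4k\},\qquad f_z=v_0+4\gamma\,\mathbb 1_{\{z\}}.$$
The class $\mathcal G$ has pseudo-dimension at most $4k$, and adding one function raises this by at most one. Two members of $\mathcal G\cup\{f_z\}$ can differ by more than $\gamma/k$ only at $z$. If they differ there by more than $u$ and are at distance at most $s$ under $\mu$, then $\mu(z)\le s^2/u^2$. Hence $\theta(\gamma/k)=1$.

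Fix a call. Let $\psi_x(u)$ be the decrease in its loss when the prediction at $x$ rises from $v_0$ to $v_0+u$. This function is concave and $\psi_x(0)=0$, so $\psi_x(\gamma/k)\ge\psi_x(4\gamma)/(4k)$. Let $S$ index the $\min\{4k,n\}$ largest values of $\psi_x(4\gamma)$. If $z\notin S$, then
$$\sum_{x\in S}\psi_x(\gamma/k)\ge\frac1{4k}\sum_{x\in S}\psi_x(4\gamma)\ge\psi_z(4\gamma).$$
A decoy is then at least as good as $f_z$. The call therefore exposes $z$ with probability at most $\xi=4k/n$.

Consider the two problems $\eta=v_0$ and $\eta=f_z$. Both have $|\eta-1/2|=2\gamma$ everywhere, and their Bayes labels differ at $z$. The argument for (4) applies with $v=16\gamma^2/n$ and gives
$$\frac{4kQ}n+\sqrt{\frac{48\gamma^2N}n}\ge\frac14.$$
Thus $Q\ge n/(32k)$ or $N\ge n/(3072\gamma^2)$. ∎
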